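# Exact Asymptotics for Trend Filtering on Grids: Squared Error, Degrees of Freedom, and Limit Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Kronecker and graph trend filtering (KTF and GTF) of order $k$ on a $d$-dimensional grid with Gaussian noise, when $d<2(k+1)$. Existing theory gives error rates. We determine the first-order behavior of both estimators at a fixed underlying function. For KTF, this can be any integrable function whose pure derivatives of order $k+1$ are finite measures, observed through pixel averages. For GTF, it is $C^{k+1}$ and constant near the boundary. Our main result is that, if the tuning parameter diverges no faster than its minimax order, the squared error divided by $\sigma^2$ times the degrees of freedom tends to $1-d/(2k+2)$. This holds on every fixed sub-box as well, so the error can be read off from the fit. At the minimax order of tuning, we find the limiting risk and a mean-zero limit law for the error at all but a vanishing fraction of locations. For $C^{k+2}$ functions, we show that a polynomially wide range of larger tuning parameters gives the same limiting risk. It is governed by the product of the pure derivatives for KTF, and by an iterated Laplacian for GTF of odd order.

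## 1 Introduction

Let $Z_d=\{1/N,\ldots,1\}^d$ be a grid with $n=N^d$ nodes. We observe

$$y(x)=\theta_0(x)+\sigma\xi(x),\qquad x\in Z_d, \tag{1}$$

where the $\xi(x)$ are independent standard normals and $\sigma>0$ is fixed. A trend filtering estimator of order $k\ge 0$ has the form

$$\hat\theta=\operatorname*{argmin}_{\theta\in\mathbb R^n}\ \tfrac12\|y-\theta\|_2^2+\lambda\|\Delta\theta\|_1, \tag{2}$$

where $\Delta$ takes discrete derivatives of order $m=k+1$. Sadhanala, Wang, Sharpnack and Tibshirani [12] compared two choices of $\Delta$, which give KTF and GTF. For $d=2$, they showed that each is minimax rate optimal, up to log factors, over its own smoothness class.

**Motivation.** A minimax rate leaves several basic questions open. It does not tell a user how accurate a particular fit is, or where on the grid the error lies. It does not say how the error depends on the local shape of the signal, although local adaptivity is the reason for using (2). It also cannot decide between KTF and GTF, whose rates in [12] agree.

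We address these questions when $d<2m$, which includes every $k\geq1$ in two and three dimensions. The answer to the first is simple. Let $\mathrm{df}$ be the number of free parameters in the fit. Under the conditions of Theorem 1,

$$\|\hat\theta-\theta_0\|_2^2=(\kappa+o_{\mathbb P}(1))\,\sigma^2\,\mathrm{df},\qquad \kappa=1-\frac{d}{2(k+1)}. \tag{3}$$

The constant does not depend on the signal, the tuning parameter, or which of the two penalties is used.

**Related work.** GTF was proposed in [15] and KTF in [12]. Rates for KTF for all $k,d$ were derived in [11], where a phase transition was found at $d=2m$. This is exactly where $\kappa$ vanishes. Signal-dependent risk bounds for univariate trend filtering appear in [7]. For $k=0$, recent work gives a pointwise limit theorem on the constant pieces of a univariate signal [1], and elementwise results in two dimensions [3, 17]. We know of no earlier exact risk asymptotics or limit laws for KTF or GTF on grids with $k\ge1$ and $d\ge2$.

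Relation (3) has two univariate precedents. For monotone regression, Meyer and Woodroofe [10] obtained the variance correction $n-1.5\,\mathrm{df}$, which corresponds to a ratio of $1/2$. For a smoothing spline with smoother matrix $S$, an eigenvalue calculation gives $\operatorname{tr}S^2/\operatorname{tr}S\to1-1/(2m)$; see [16]. In our setting there is neither a convex minorant formula nor a linear smoother to work with.

Our method follows the cell-problem approach to stochastic homogenization [4]. A related large-volume limit for the taut string around Brownian motion is in [9]. The constant $\kappa$ comes from a dilation argument of the kind introduced by Derrick [5]. We control the noise by level-dependent thresholding, as in wavelet theory [6].

**Summary of contributions.** All results assume $d<2m$ and a fixed function satisfying Assumption A below.

- We prove (3), globally and on every fixed box, for diverging $\lambda$ of at most the minimax order (Theorem 1).
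- At the minimax order, we identify the limiting error, degrees of freedom, and distribution of the error at most locations (Theorem 2).
- For $C^{k+2}$ functions and a polynomial range of larger $\lambda$, we find the dependence of the limit on the signal in closed form, for KTF and for GTF of odd order (Theorem 3).

**Notation.** The pixel of $x\in Z_d$ is $x+(-1/N,0]^d$. We identify vectors on $Z_d$ with functions that are constant on pixels. A box is an axis-parallel rectangle of positive volume. We write $\operatorname{dist}$ for the 2-Wasserstein distance between laws on $\mathbb R$. For $a\in\mathbb R^r$ and $\tau\in(0,\infty)^r$, let $|a|_\tau=\sum_j\tau_j|a_j|$. A scalar $\tau$ stands for $(\tau,\ldots,\tau)$.

## 2 Trend filtering methods

**Review: the two penalties.** Let $D_j$ be the forward difference along coordinate $j$, let $D$ stack $D_1,\ldots,D_d$, and let $L=D^TD$ be the grid Laplacian. Write $\mathcal L=-\sum_j\partial_j^2$. Each penalty operator $\Delta$ has $r$ components and a continuum counterpart $A$:

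| Method | $\Delta$ | $A$ | $r$ |
|---|---|---|---|
| KTF | $(D_1^m,\ldots,D_d^m)$ | $(\partial_1^m,\ldots,\partial_d^m)$ | $d$ |
| GTF, $k$ odd | $L^{m/2}$ | $\mathcal L^{m/2}$ | $1$ |
| GTF, $k$ even | $DL^{k/2}$ | $\nabla\mathcal L^{k/2}$ | $d$ |

We regard $\Delta\theta$ as an $\mathbb R^r$-valued function on $Z_d$, filling in zeros for rows that are absent at the boundary.

**Degrees of freedom.** Let $H$ be the orthogonal projection onto

$$\{\theta:(\Delta\theta)_i=0\text{ for every row }i\text{ with }(\Delta\hat\theta)_i=0\}.$$

The map $y\mapsto\hat\theta$ is 1-Lipschitz, and its Jacobian equals $H$ for almost every $y$ [14]. Set $\mathrm{df}=\operatorname{tr}H$. For a box $B\subseteq[0,1]^d$, set

$$\mathrm{df}_B=\sum_{x\in B\cap Z_d}H_{xx},\qquad \mathrm{Err}_B=\sum_{x\in B\cap Z_d}\big(\hat\theta(x)-\theta_0(x)\big)^2 .$$

Note that $\mathrm{df}_B$ can be computed from the fit.

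**Signals and scales.** The signal comes from a function $f_0$ that does not depend on $n$.

**Assumption A.** *One of the following holds.*

*(i) The method is KTF, $f_0\in L^1((0,1)^d)$, each distributional derivative $\partial_j^mf_0$ is a finite signed measure, and $\theta_0(x)$ is the average of $f_0$ over the pixel of $x$.*

*(ii) $f_0\in C^m([0,1]^d)$ and $\theta_0(x)=f_0(x)$. If the method is GTF, then $f_0$ is also constant near the boundary.*

Case (i) is the full continuum KTF class, and allows singular derivatives. The boundary restriction in (ii) avoids the boundary effect of GTF described in [12, Lemma 4]. In both cases, $a(x)\in\mathbb R^r$ denotes the density of the absolutely continuous part of $Af_0$. Finally, define

$$h_n=(\sigma^2/n)^{1/(2m+d)},\qquad \lambda_n^*=\sigma(Nh_n)^{m-d/2}. \tag{4}$$

Up to log factors, $h_n^{2m}$ is the minimax rate at the canonical scaling of [11, 12], and $\lambda_n^*$ is the order of tuning that attains it.

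## 3 Squared error and degrees of freedom

**Theorem 1.** *Assume $d<2(k+1)$ and Assumption A. Let $\lambda=\lambda_n$ be deterministic, with $\lambda_n\to\infty$ and $\lambda_n=O(\lambda_n^*)$. Then for every box $B\subseteq[0,1]^d$,*

$$\frac{\mathrm{Err}_B}{\sigma^2\,\mathrm{df}_B}\longrightarrow \kappa=1-\frac d{2(k+1)}\qquad\text{in probability.}$$

All proofs are in the supplement. The reason for the constant is explained after Lemma 1.

**Remark 1.** For fixed $\delta\in(0,1)$, the ball around $\hat\theta$ with squared radius $(1+\delta)\kappa\sigma^2\mathrm{df}$ contains $\theta_0$ with probability tending to one. With $1-\delta$ in place of $1+\delta$, the probability tends to zero. The proof shows that $\|\hat\theta-\theta_0\|_2^2/n\to0$, so an unknown $\sigma^2$ may be replaced by $\|y-\hat\theta\|_2^2/n$. These statements hold for each $f_0$. We do not claim coverage that is uniform over the class, in the sense of [8].

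**Remark 2.** Stein's unbiased risk estimate (SURE) does not have this accuracy. When $\lambda_n\asymp\lambda_n^*$, its difference from the squared error is dominated by $\sigma^2(\|\xi\|_2^2-n)$, which has order $\sqrt n$. The squared error itself has order $n^{d/(2m+d)}=o(\sqrt n)$. Thus the relative error of SURE diverges, while that of $\kappa\sigma^2\mathrm{df}$ vanishes.

## 4 Exact risk and limit laws

**A local problem.** At spatial scale $h_n$ and amplitude $h_n^m$, the derivative $Af_0$ looks constant and the noise looks like white noise. This suggests the following definition.

A *trial* consists of an open box $Q\subset\mathbb R^d$, a white noise $W$ on $Q$, and a random $v\in H_0^{m+1}(Q)$ with $\mathbb E\|v\|_{H^{m+1}}^2<\infty$. The function $v$ may depend on $W$ in any way. Since $m>d/2$, the noise is almost surely a bounded linear functional on $H_0^{m+1}(Q)$, so $W(v)$ is well defined. For $a\in\mathbb R^r$ and $\tau\in(0,\infty)^r$, put

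$$R(v)=\frac{\mathbb E\int_Qv^2}{|Q|},\qquad G(v)=\frac{\mathbb E\,W(v)}{|Q|},\qquad T(v)=\frac{\mathbb E\int_Q(|a+Av|_\tau-|a|_\tau)}{|Q|},$$

$$e_{a,\tau}(v)=\tfrac12R(v)-G(v)+T(v),\qquad \Phi(a,\tau)=\inf e_{a,\tau}(v). \tag{5}$$

The infimum runs over all trials on all boxes. Since $\int_QAv=0$, each of the $r$ components of $T(v)$ is nonnegative. Let $P_v$ be the law of $v(X)$, where $X$ is independent and uniform on $Q$.

**Lemma 1.** *Assume $d<2m$. Then $-\infty<\Phi(a,\tau)<0$. There is a law $P_{a,\tau}$, with mean zero and variance $\Psi(a,\tau)\in(0,\infty)$, such that:*

*(a) every trial satisfies $\operatorname{dist}^2(P_v,P_{a,\tau})\le2\big(e_{a,\tau}(v)-\Phi(a,\tau)\big)$;*

*(b) along every minimizing sequence of trials, $R(v)\to\Psi(a,\tau)$ and $G(v)\to\Psi(a,\tau)/\kappa$;*

*(c) $\operatorname{dist}^2(P_{a,\tau},P_{a',\tau})\le8|a-a'|_\tau$.*

Part (b) is the source of (3). The dilation $v\mapsto t^mv(\cdot/t)$ leaves $T$ unchanged. It multiplies $R$ by $t^{2m}$ and $G$ by $t^{m-d/2}$. Optimality at $t=1$ therefore forces $mR=(m-d/2)G$. On the grid, $R$ becomes the squared error, and Stein's identity turns $G$ into the degrees of freedom.

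**Theorem 2.** *Assume $d<2m$ and Assumption A, and let $\lambda_n/\lambda_n^*\to\tau\in(0,\infty)$. For every box $B\subseteq[0,1]^d$,*

$$\frac{\mathrm{Err}_B}{n\,h_n^{2m}}\to\int_B\Psi(a(x),\tau)\,dx,\qquad h_n^d\,\mathrm{df}_B\to\frac1\kappa\int_B\Psi(a(x),\tau)\,dx \tag{6}$$

*in $L^1(\mathbb P)$. Moreover,*

$$\int_{[0,1]^d}\operatorname{dist}^2\!\Big(\operatorname{Law}\Big(\frac{\hat\theta(x)-\theta_0(x)}{h_n^m}\Big),\,P_{a(x),\tau}\Big)\,dx\to0. \tag{7}$$

**Remark 3.** The limit laws have mean zero, so (7) gives $\|\mathbb E\hat\theta-\theta_0\|_2^2/n=o(h_n^{2m})$. To first order, the risk is all variance. Also, the singular part of $Af_0$ does not appear in the limits. For example, creases along curves cost KTF with $k=1$, $d=2$ nothing to first order, whatever their orientation.

**Larger tuning parameters.** The limit simplifies as $\tau$ grows.

**Lemma 2.** *Assume $d<2m$.*

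*(a) $\Psi(a,\tau)$ is nonincreasing in the scalar $\tau$.*

*(b) As $\min_j\tau_j\to\infty$, $P_{a,\tau}$ converges in $\operatorname{dist}$ to a law $P_{a,\infty}$, whose variance we denote by $\Psi(a,\infty)$.*

*(c) For KTF, there are nondegenerate mean-zero variables $U_s$, $s\in\{\pm1\}^d$, such that $P_{a,\infty}$ is the law of $\prod_j|a_j|^{1/(2m+d)}\,U_{\operatorname{sign}(a)}$, read as zero if some $a_j=0$. For even $k$, the law of $U_s$ does not depend on $s$.*

*(d) For GTF with odd $k$, $P_{a,\infty}$ is the law of $\operatorname{sign}(a)|a|^{d/(2m+d)}\,U$, for a nondegenerate mean-zero variable $U$.*

*The laws of $U_s$ and $U$ depend on nothing besides $k$, $d$ and $s$.*

**Theorem 3.** *Assume $d<2m$ and Assumption A(ii), with $f_0\in C^{m+1}([0,1]^d)$. Let $\lambda_n/\lambda_n^*\to\infty$ and $\lambda_n/\lambda_n^*=o(h_n^{-1/3})$. Then (6) and (7) hold with $\tau=\infty$. In particular,*

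$$\frac{\mathrm{Err}_B}{n\,h_n^{2m}}\to\begin{cases}\displaystyle\int_B\operatorname{Var}(U_{\operatorname{sign}a(x)})\prod_{j=1}^d|\partial_j^mf_0(x)|^{\frac2{2m+d}}\,dx&\text{for KTF,}\\[3mm] \displaystyle\operatorname{Var}(U)\int_B|\mathcal L^{m/2}f_0(x)|^{\frac{2d}{2m+d}}\,dx&\text{for GTF with odd }k.\end{cases} \tag{8}$$

*The conclusion of Theorem 1 holds on every box where the limit is positive.*

**Remark 4.** For $d=2$ and $k\ge1$, the tuning prescribed in [12] at the canonical scaling is $\lambda\asymp\lambda_n^*(\log n)^{1/(k+2)}$. It lies in the range of Theorem 3.

**Remark 5.** The usual error bound for a kernel smoother with bandwidths $t_1,\ldots,t_d$ is of order $\sum_ja_j^2t_j^{2m}+\sigma^2/(n\prod_jt_j)$. Its infimum over the bandwidths is a constant times $h_n^{2m}\prod_j|a_j|^{2/(2m+d)}$. By (8), KTF reproduces this dependence on the signal. With one loosely chosen tuning parameter, it behaves as if it had selected a bandwidth for each location and each axis.

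**Remark 6.** Take $k=1$ and $d=2$. Up to constants, the integrands in (8) are $|\partial_1^2f_0\cdot\partial_2^2f_0|^{1/3}$ for KTF and $|\partial_1^2f_0+\partial_2^2f_0|^{2/3}$ for GTF. On a box where $f_0=x_1^2$, the error of KTF is of smaller order than that of GTF. On a box where $f_0=x_1^2-x_2^2$, the reverse is true.

## 5 Discussion

For $d<2(k+1)$ and the signals of Assumption A, a single local problem describes both KTF and GTF to first order. Its dilation symmetry ties the error to the degrees of freedom, and its other symmetries give (8).

Several questions remain. The convergence in (7) is integrated over locations, and we have not proved it at a prescribed point. The variances in (8) are characterized by (5), but we have not computed them. Our results do not cover $d\ge2(k+1)$, non-Gaussian noise, or tuning by cross-validation.

---

# Supplement

Throughout, $d<2m$. Constants $C$ may change from line to line and never depend on $n$.

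## A.1 Rescaling

Let $\varepsilon,h>0$ satisfy $\varepsilon h=1/N$. All limits are taken along sequences with $\varepsilon\to0$ and $h\to0$, and both are assumed small. Through $x=hz$, we identify the unit cube with $\Omega=(0,1/h)^d$, so pixels have side $\varepsilon$.

In this supplement, $\langle g\rangle$ is the average of $g$ over $\Omega$, and **norms are normalized**: $\|g\|_p=\langle|g|^p\rangle^{1/p}$, with $|\cdot|$ the $\ell_1$ norm for vector values. Distances and derivatives refer to $\Omega$ unless stated otherwise. A smooth function that multiplies a grid vector is first sampled at the nodes.

Put $\nabla_j=D_j/\varepsilon$ and $A_n=\Delta/\varepsilon^m$. Every row of $A_n$ annihilates constants and involves only nodes within $m$ steps of its own node. Away from the boundary, each component of $A_n$ is a fixed linear combination of shifted differences $\nabla^\gamma$ with $|\gamma|=m$.

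Let $w=\varepsilon^{-d/2}\xi$. We realize $w$ as the pixel averages of a white noise $W$ on $\Omega$, so that $\langle wu\rangle=h^dW(u)$ for grid vectors $u$. For an integrable field $b:\Omega\to\mathbb R^r$, define

$$E_n(u;b,\tau)=\tfrac12\|u\|_2^2-\langle wu\rangle+\big\langle|b+A_nu|_\tau-|b|_\tau\big\rangle ,$$

and let $\hat u$ be its minimizer. Substitution in (2) shows that

$$\hat\theta-\theta_0=\sigma\varepsilon^{d/2}\hat u\qquad\text{when}\qquad b=\frac{\Delta\theta_0}{\sigma\varepsilon^{m+d/2}},\quad \tau=\frac{\lambda\varepsilon^{m-d/2}}\sigma. \tag{A.1}$$

For $h=h_n$, this reads $\hat\theta-\theta_0=h_n^m\hat u$, with $b=N^m\Delta\theta_0$ and $\tau=\lambda/\lambda_n^*$. Strong convexity gives

$$\|u-\hat u\|_2^2\le2\big(E_n(u;b,\tau)-E_n(\hat u;b,\tau)\big). \tag{A.2}$$

The triangle inequality gives

$$|E_n(u;b,\tau)-E_n(u;b',\tau)|\le2\big\langle|b-b'|_\tau\,1\{A_nu\ne0\}\big\rangle. \tag{A.3}$$

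Likewise, $e_{a,\tau}(v)$ is 2-Lipschitz in $a$ for the norm $|\cdot|_\tau$.

## A.2 Lemmas A.1 and A.2

These two lemmas control lower-order differences and the noise. For $2^l\le N$, cut $\{1,\ldots,N\}$ into consecutive intervals of length $2^l$, the last of which absorbs the remainder. Let $\Pi_l$ be the orthogonal projection onto vectors that, on each product of such intervals, are polynomials of degree at most $m$ in each coordinate.

The ranges of $\Pi_l$ decrease with $l$, and $\Pi_0=I$. By equivalence of norms on polynomials, $\Pi_l$ is block diagonal with entries $O(2^{-ld})$. Hence $\Pi_l$ is bounded in every $\|\cdot\|_p$, uniformly in $l$, and so are its univariate factors.

**Lemma A.1.** *For both penalties and every $u$, with $C$ depending only on $k,d$:*

*(a) $\|u-\Pi_lu\|_1\le C(2^l\varepsilon)^m\|A_nu\|_1$.*

*(b) $\|\nabla_ju\|_1\le C(\|u\|_1+\|A_nu\|_1)$.*

*(c) If $\chi$ is smooth, vanishes within distance 1 of $\partial\Omega$, and has derivatives of orders $1,\ldots,m$ bounded by $\eta$, then*
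$$\|A_n(\chi u)-\chi A_nu\|_1\le C\eta(\|u\|_1+\|A_nu\|_1).$$

*Proof.* First consider KTF. On an interval of $M$ nodes, let $p$ be the polynomial of degree less than $m$ that matches $u$ at the first $m$ nodes. Repeated summation gives

$$\sum|D^i(u-p)|\le M^{m-i}\sum|D^mu|,\qquad 0\le i\le m.$$

The case $i=0$ proves (a) in one dimension. Telescoping $I-\Pi_l$ over its $d$ univariate factors proves it in general. The same argument with $m+1$ in place of $m$ gives

$$\|u-\Pi_lu\|_1\le C(2^l\varepsilon)^{m+1}\sum_j\|\nabla_j^{m+1}u\|_1. \tag{A.4}$$

We also have $\sum|D^ip|\le CM^{-i}\sum|p|$. Cover each grid line by intervals of $M\asymp1/\varepsilon$ nodes, with bounded overlap, so that every stencil lies in one of them. This yields $\|\nabla_j^iu\|_1\le C(\|u\|_1+\|A_nu\|_1)$ for $i\le m$, and hence (b).

For GTF we may assume $m\geq2$, since otherwise the penalties coincide. Reflect $u$ evenly onto the torus with $2N$ nodes per side. This preserves $\|u\|_1$ and $\|A_nu\|_1$. On the torus, $\Delta$ has a symbol $s(\omega)$ satisfying $|s(\omega)|\asymp|\omega|^m$ and $|\partial^\gamma s(\omega)|\le C_\gamma|\omega|^{m-|\gamma|}$ on $[-\pi,\pi]^d$.

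Take a smooth dyadic partition of unity $\psi_i$, $i\geq0$, with $\psi_i$ supported where $|\omega|\asymp2^{-i}$. Write $u$ as a constant plus the corresponding pieces $u_i$. Each $u_i$ is obtained from $u$ by the multiplier $\psi_i$, and from $\Delta u$ by the multiplier $\psi_is^*/|s|^2$. Integrating by parts to bound the $\ell_1$ norms of the kernels gives

$$\|\nabla^\gamma u_i\|_1\le C_\gamma(2^i\varepsilon)^{-|\gamma|}\min\big\{\|u\|_1,\ (2^i\varepsilon)^m\|A_nu\|_1\big\}.$$

Summing over $i$ gives $\|\nabla^\gamma u\|_1\le C(\|u\|_1+\|A_nu\|_1)$ for $0<|\gamma|<m$, and hence (b). For (a), use $\gamma=0$ when $i\le l$, and use (A.4) with $|\gamma|=m+1$ when $i>l$. Both sums are geometric.

Part (c) follows from the discrete Leibniz rule. Each term is $O(\eta)$ times a shifted difference of $u$ of order less than $m$, and only pure differences occur for KTF. This includes the terms $O(\varepsilon\eta)\nabla^\gamma u$ with $|\gamma|=m$, which arise from shifting $\chi$, because $\varepsilon\nabla^\gamma u$ is the difference of two differences of order $m-1$. $\square$

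Call a random grid vector $u$ *$K$-bounded* if $\mathbb E\|u\|_2^2+\mathbb E\|A_nu\|_1\le K$. It may depend on the noise. We write $\omega_K$ for a nondecreasing function, depending only on $K,k,d$, that tends to zero at zero.

**Lemma A.2.** *For each $t>0$ there is a random variable $X_t$, with $\mathbb EX_t^4\le C_t$ uniformly in $n$, such that*

$$|\langle wu\rangle|\le t\|A_nu\|_1+X_t\|u\|_{4/3}\qquad\text{for all }u.$$

*Consequently, with $t=\min_j\tau_j/2$,*

$$E_n(u;b,\tau)\ge\tfrac14\|u\|_2^2+t\|A_nu\|_1-X_t^2-2\langle|b|_\tau\rangle, \tag{A.5}$$

*and every $K$-bounded $u$ satisfies*

$$\mathbb E|\langle wu\rangle|\le\omega_K(\mathbb E\|u\|_1). \tag{A.6}$$

*Proof.* Put $s_l=2^l\varepsilon$ and choose $l_0$ with $1/2<s_{l_0}\le1$. Let $w_l=(\Pi_l-\Pi_{l+1})w$, and define $u_l$ in the same way. Then

$$\langle wu\rangle=\langle(\Pi_{l_0}w)u\rangle+\sum_{l<l_0}\langle w_lu_l\rangle .$$

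The entries of $w_l$ are centered Gaussians with variance at most $Cs_l^{-d}$. By Lemma A.1(a), $\|u_l\|_1\le Cs_l^m\|A_nu\|_1$.

Fix $\nu\in(d/2,m)$ and set $t_l=cts_l^{-\nu}$. For small enough $c>0$, we have $\sum_lt_l\|u_l\|_1\le t\|A_nu\|_1$. Since $|w_l|\le t_l+(|w_l|-t_l)_+$, Hölder's inequality proves the first claim with

$$X_t=\|\Pi_{l_0}w\|_4+C\sum_{l<l_0}\|(|w_l|-t_l)_+\|_4 .$$

Gaussian tails bound its $L^4(\mathbb P)$ norm by $C+C\sum_ls_l^{-d/2}\exp(-c't^2s_l^{d-2\nu})$. This is bounded uniformly in $\varepsilon$, because $d<2\nu$.

Inequality (A.5) follows from $X_t\|u\|_{4/3}\le\frac14\|u\|_2^2+X_t^2$. For (A.6), use $\|u\|_{4/3}\le\|u\|_1^{1/2}\|u\|_2^{1/2}$ to get

$$\mathbb E|\langle wu\rangle|\le tK+(C_tK)^{1/4}(\mathbb E\|u\|_1)^{1/2},$$

and take the infimum over $t$. $\square$

## A.3 Lemmas A.3 and A.4

The next two lemmas pass between the grid and the continuum. For a random $V\in H_0^{m+1}(\Omega)$, define

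$$\mathcal E(V;b,\tau)=\tfrac12\|V\|_2^2-h^dW(V)+\big\langle|b+AV|_\tau-|b|_\tau\big\rangle,\qquad S(V)^2=\frac{\mathbb E\|V\|_{H^{m+1}}^2}{|\Omega|}.$$

The Sobolev norm here is the usual unnormalized one. We define $S(v)$ for a trial in the same way. Let $\mathsf P$ denote averaging over pixels, and let $\bar\tau=1+\max_j\tau_j$.

**Lemma A.3.** *Suppose $V$ vanishes within distance 1 of $\partial\Omega$. Then each of*

$$(\mathbb E\|V-\mathsf PV\|_2^2)^{1/2},\qquad\mathbb E\|AV-A_n\mathsf PV\|_1,\qquad\mathbb E|h^dW(V)-\langle w\,\mathsf PV\rangle|$$

*is at most $C\varepsilon S(V)$. Hence*

$$\mathbb E|E_n(\mathsf PV;b,\tau)-\mathcal E(V;b,\tau)|\le C\bar\tau\varepsilon\big(1+S(V)^2\big).$$

*Proof.* The first bound is the Poincaré inequality on pixels. For the second, let the interior stencil of $A_n$ act on functions on $\mathbb R^d$. It commutes with $\mathsf P$, and its symbol differs from that of $A$ by at most $C\varepsilon|\omega|^{m+1}$. Combine this with the Poincaré inequality for $AV$.

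For the third, let $(g_i)$ be an orthonormal basis of $H_0^{m+1}(\Omega)$. Since $m>d/2$, evaluating a first derivative at a point is a bounded functional on $H^{m+1}(\mathbb R^d)$. So $\sum_i|\nabla g_i(z)|^2\le C$ for every $z$, and

$$\sum_i\mathbb E\,W(g_i-\mathsf Pg_i)^2\le C\varepsilon^2\sum_i\int_\Omega|\nabla g_i|^2\le C\varepsilon^2|\Omega|.$$

Expand $V$ in this basis and apply Cauchy–Schwarz. $\square$

**Lemma A.4.** *Let $O\subseteq\Omega$ be a finite union of disjoint open boxes, and let $\bar a$ be constant on each of them. Let $\chi:\Omega\to[0,1]$ be smooth, vanish within distance 3 of $\mathbb R^d\setminus O$, and have derivatives of orders $1,\ldots,m$ bounded by $\eta\le1$. Let $u$ be $K$-bounded and $0<\rho\le1$. Then there is a random $V\in C_c^\infty(O)$ with $S(V)\le C_K\rho^{-m-1}$ and*

$$\begin{aligned}\mathbb E\,\mathcal E(V;\bar a,\tau)\le{}&\mathbb E\Big[\tfrac12\|u\|_2^2-\langle wu\rangle+\big\langle\chi\,(|\bar a+A_nu|_\tau-|\bar a|_\tau)\big\rangle\Big]\\&+C_K\bar\tau\big(\eta+\varepsilon\rho^{-2m-2}\big)+\omega_K\big(\rho+\varepsilon+\|1-\chi\|_2\big).\end{aligned}$$

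*Proof.* Let $V$ be the convolution of the step function $\chi u$ with a standard mollifier of radius $\rho$. The bound on $S(V)$ is Young's inequality. By Lemma A.3, it is enough to bound $\mathbb EE_n(u';\bar a,\tau)$ for $u'=\mathsf PV$.

The vector $u'$ is a convex combination of lattice translates of $\chi u$, by distances at most $\rho+C\varepsilon$. In particular, $\|u'\|_2\le\|u\|_2$.

On each box, the map $q\mapsto|\bar a+q|_\tau-|\bar a|_\tau$ is convex and vanishes at zero. The translations keep the part of $A_n(\chi u)$ that lies in a box inside that box. Jensen's inequality, Lemma A.1(c), and convexity once more give

$$\begin{aligned}\big\langle|\bar a+A_nu'|_\tau-|\bar a|_\tau\big\rangle&\le\big\langle|\bar a+A_n(\chi u)|_\tau-|\bar a|_\tau\big\rangle\\&\le\big\langle\chi\,(|\bar a+A_nu|_\tau-|\bar a|_\tau)\big\rangle+C\bar\tau\eta(\|u\|_1+\|A_nu\|_1).\end{aligned}$$

Finally, $u'-u$ is $C_K$-bounded by Lemma A.1(c). By Lemma A.1(b) and Cauchy–Schwarz,

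$$\mathbb E\|u'-u\|_1\le C_K(\rho+\varepsilon+\|1-\chi\|_2).$$

Now (A.6) controls the change in the noise term. $\square$

## A.4 Lemma A.5

This section finds the limit of the minimum energy. Here and in A.5 and A.6, $\tau$ is fixed and constants may depend on it.

**Patchworks.** Take finitely many disjoint boxes $B_i$ in the unit cube, vectors $a_i$, and trials $v_i$ on boxes $Q_i$. Let $\bar a=a_i$ on $B_i$, and $\bar a=0$ elsewhere. Tile space by translates of $Q_i$ with a uniformly random offset. Keep the tiles that lie in $h^{-1}B_i$ at distance at least 1 from its boundary.

On each kept tile, place an independent copy of the trial together with its noise. On the rest of $\Omega$, use the zero function and independent white noise. This defines a white noise $W$ on $\Omega$ and a function $V$, which we call the patchwork.

The quantity $S(V)$ stays bounded as $h\to0$. Also, $V(z)$ has law $P_{v_i}$ at every $z\in h^{-1}B_i$ outside a boundary layer of fixed width. By Lemma A.3,

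$$\mathbb EE_n(\mathsf PV;\bar a,\tau)\to\sum_i|B_i|\,e_{a_i,\tau}(v_i). \tag{A.7}$$

Applying (A.7) and (A.5) with the single box $[0,1]^d$ shows that $\Phi(a,\tau)>-\infty$. The zero trial gives $\Phi\le0$. It follows that $\Phi$ is 2-Lipschitz in $a$ for $|\cdot|_\tau$.

**A condition on the fields.** Regard fields $b_n$ as functions on the unit cube. We say they satisfy (S) if there is a finite $\mathbb R^r$-valued measure $\mu$ on $(0,1)^d$ such that, for all $j$, all $c\in\mathbb R$ and all $\zeta\in C([0,1]^d)$,

$$\int\zeta\,b_{n,j}\,dx\to\int\zeta\,d\mu_j,\qquad\int\zeta\,|b_{n,j}-c|\,dx\to\int\zeta\,d|\mu_j-c\,dx|. \tag{S}$$

We write $a(x)$ for the density of the absolutely continuous part of $\mu$. Condition (S) holds whenever $b_n$ converges in $L^1$. It is preserved by multiplying $b_n$ by scalars that tend to one.

**Lemma A.5.** *Under (S),*
$$\mathbb EE_n(\hat u;b_n,\tau)\to I:=\int_{[0,1]^d}\Phi(a(x),\tau)\,dx.$$

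*Proof.* Fix $\delta\in(0,1)$. The differentiation theorem for measures and Vitali's covering theorem give finitely many disjoint closed cubes $B_i\subset(0,1)^d$ and vectors $a_i$ with

$$\sum_i|\mu-a_i\,dx|(B_i)\le\delta,\qquad\int_{[0,1]^d\setminus\bigcup_iB_i}(1+|a|)\,dx\le\delta. \tag{A.8}$$

Thus $\|a-\bar a\|_1\le2\delta$ and $|I-\sum_i|B_i|\Phi(a_i,\tau)|\le C\delta$. By (S),

$$\limsup_n\sum_i\int_{B_i}|b_n-a_i|\,dx\le\delta. \tag{A.9}$$

*Upper bound.* Let $V$ be a patchwork of trials with $e_{a_i,\tau}(v_i)\le\Phi(a_i,\tau)+\delta$. Since $A_n\mathsf PV$ vanishes outside the cubes, (A.3), (A.7) and (A.9) give

$$\limsup_n\mathbb EE_n(\mathsf PV;b_n,\tau)\le I+C\delta. \tag{A.10}$$

The same bound then holds for the minimizer $\hat u$.

*Lower bound.* We have $E_n(\hat u;b_n,\tau)\le E_n(0;b_n,\tau)=0$. By (A.5), $\hat u$ is therefore $K$-bounded, with $K$ independent of $n$ and $\delta$.

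Choose a smooth $\chi:[0,1]^d\to[0,1]$, compactly supported in the interiors of the $B_i$, with $\int(1-\chi)\,dx\le2\delta$. Split the penalty term of $E_n$ using the weights $\chi$ and $1-\chi$.

For the part weighted by $1-\chi$, choose $F\in C_c^\infty((0,1)^d;\mathbb R^r)$ with $|F_j|\le\tau_j(1-\chi)$ and

$$\int F\cdot d\mu\ge\sum_j\tau_j\int(1-\chi)\,d|\mu_j|-\delta.$$

Summation by parts gives $|\langle F\cdot A_n\hat u\rangle|\le C_Fh^m\|\hat u\|_1$. Together with (S), this yields

$$\begin{aligned}\mathbb E\big\langle(1-\chi)(|b_n+A_n\hat u|_\tau-|b_n|_\tau)\big\rangle&\ge\mathbb E\big\langle F\cdot(b_n+A_n\hat u)\big\rangle-\big\langle(1-\chi)|b_n|_\tau\big\rangle\\&\ge-\delta-o(1).\end{aligned}$$

In the part weighted by $\chi$, replacing $b_n$ by $\bar a$ costs at most $C\delta+o(1)$, by (A.9). Now apply Lemma A.4 to $\hat u$, with $\eta=O(h)$ and $\rho=\sqrt\delta$. The resulting function restricts to a trial on each box $h^{-1}B_i$. Hence

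$$\sum_i|B_i|\Phi(a_i,\tau)\le\liminf_n\mathbb EE_n(\hat u;b_n,\tau)+C\delta+\omega_K(C\sqrt\delta).$$

Let $\delta\to0$ in both bounds. $\square$

## A.5 Proof of Lemma 1

Take the constant field $b_n\equiv a$. Let $V$ be the patchwork of a trial $v$ on the whole cube. By (A.2), (A.7), and Lemmas A.3 and A.5,

$$\limsup_n\mathbb E\|\hat u-V\|_2^2\le2\big(e_{a,\tau}(v)-\Phi(a,\tau)\big).$$

Let $X$ be independent and uniform on $\Omega$. The law of $V(X)$ tends to $P_v$ in $\operatorname{dist}$. Since the right side can be made arbitrarily small, the laws of $\hat u(X)$ form a Cauchy sequence. Their limit $P_{a,\tau}$ satisfies (a), and (a) determines it uniquely.

Constants are unpenalized, so $\langle\hat u\rangle=\langle w\rangle$. Hence $P_{a,\tau}$ has mean zero.

A minimizing sequence for $a$ is asymptotically within $4|a-a'|_\tau$ of optimal for $a'$. So (a) implies (c).

Part (a) also gives $R(v)\to\Psi$ along minimizing sequences. For $t>0$, define a trial on $tQ$ by

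$$v_t(z)=t^mv(z/t),\qquad W_t(g)=t^{d/2}\,W\big(g(t\,\cdot)\big).$$

Then $W_t$ is a white noise and $Av_t(z)=(Av)(z/t)$. Therefore

$$\Phi\le e_{a,\tau}(v_t)=e_{a,\tau}(v)+\tfrac12(t^{2m}-1)R(v)-(t^{m-d/2}-1)G(v).$$

Along a minimizing sequence, the number

$$\frac{t^{2m}-1}{2(t^{m-d/2}-1)}\,\Psi$$

is thus an upper bound for $\limsup G(v)$ when $t>1$, and a lower bound for $\liminf G(v)$ when $t<1$. Letting $t\to1$ gives $G(v)\to m\Psi/(m-d/2)=\Psi/\kappa$. This proves (b).

It follows that $T(v)$ converges to some $T_*(a,\tau)\ge0$, and that

$$\Phi=-\alpha\Psi+T_*,\qquad\text{where }\alpha=1/\kappa-1/2>0. \tag{A.11}$$

Finally, fix a nonzero $g\in C_c^\infty(Q)$. The trial $v=g\,1\{W(g)>M\}$ has negative energy for large $M$. So $\Phi<0$, and (A.11) gives $\Psi>0$. $\square$

## A.6 Proofs of Theorems 1 and 2

**Step 1: limits under (S).** Let $\zeta\equiv1$ or $\zeta\in C_c^\infty((0,1)^d)$. We claim that, in $L^1(\mathbb P)$,

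$$\langle\zeta\hat u^2\rangle\to\int\zeta\,\Psi(a(x),\tau)\,dx,\qquad\langle w\zeta\hat u\rangle\to\frac1\kappa\int\zeta\,\Psi(a(x),\tau)\,dx, \tag{A.12}$$

and also that

$$\int\operatorname{dist}^2\big(\operatorname{Law}(\hat u(x)),P_{a(x),\tau}\big)\,dx\to0. \tag{A.13}$$

Take the cubes in (A.8). By Lemma 1, we can choose $\delta$-optimal trials $v_i$ for which $R(v_i)$ and $G(v_i)$ are within $\delta$ of $\Psi(a_i,\tau)$ and $\Psi(a_i,\tau)/\kappa$. Let $V$ be their patchwork. By (A.2), (A.10), and Lemmas A.3 and A.5,

$$\limsup_n\mathbb E\|\hat u-V\|_2^2\le C\delta. \tag{A.14}$$

Outside a set of vanishing volume, $V(x)$ has law $P_{v_i}$ on $B_i$. It is zero off the cubes. Lemma 1(a,c) and (A.8) then bound the limit superior in (A.13) by $C\delta$. This proves (A.13).

On a tile, $\zeta$ differs from a constant by $O(h)$ in $C^{m+1}$. The law of large numbers over the tiles, conditionally on the offsets, gives

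$$\langle\zeta V^2\rangle\to\sum_iR(v_i)\int_{B_i}\zeta,\qquad h^dW(\zeta V)\to\sum_iG(v_i)\int_{B_i}\zeta$$

in $L^1(\mathbb P)$. By Lemma 1(c), (A.8) and Cauchy–Schwarz, these limits are within $C\sqrt\delta$ of those in (A.12). The first limit in (A.12) now follows from (A.14).

For the second, note that $\mathsf PV$ is $K$-bounded for large $n$, with $K$ independent of $\delta$, by (A.5) and (A.10). Lemmas A.1(c) and A.3 show that $\zeta\hat u-\mathsf P(\zeta V)$ is then $K'$-bounded for large $n$, with $K'$ independent of $\delta$. Its expected $\|\cdot\|_1$ norm is at most $C\sqrt\delta+o(1)$. So (A.6) and Lemma A.3 give

$$\limsup_n\mathbb E\big|\langle w\zeta\hat u\rangle-h^dW(\zeta V)\big|\le\omega_{K'}(C\sqrt\delta).$$

Let $\delta\to0$.

**Step 2: degrees of freedom.** Suppose now that $b_n$ and $\tau$ arise from (A.1). Stein's identities [2, 13] state that, for Lipschitz $g:\mathbb R^n\to\mathbb R^n$, the variable $\xi\cdot g(\xi)-\operatorname{div}g(\xi)$ has mean zero and variance

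$$\mathbb E\sum_xg_x^2+\mathbb E\operatorname{tr}\big((\nabla g)^2\big).$$

Take $g=\zeta(\hat\theta-\theta_0)/\sigma$, whose Jacobian is $\operatorname{diag}(\zeta)H$. By (A.1),

$$\xi\cdot g=h^{-d}\langle w\zeta\hat u\rangle,\qquad\sum_xg_x^2=h^{-d}\|\zeta\hat u\|_2^2 .$$

The mean identity with $\zeta\equiv1$ gives $\mathbb E\,\mathrm{df}=O(h^{-d})$. Since $H$ is an orthogonal projection, $\operatorname{tr}((\nabla g)^2)\le\|\zeta\|_\infty^2\,\mathrm{df}$. Therefore

$$\mathbb E\Big(\langle w\zeta\hat u\rangle-h^d\sum_x\zeta(x)H_{xx}\Big)^2=O(h^d).$$

Both $\hat u^2$ and $H_{xx}$ are nonnegative. We may thus sandwich $1_B$ between $\zeta_1$ and $1-\zeta_2$, with $\zeta_1,\zeta_2\in C_c^\infty((0,1)^d)$. Then (A.12) gives, in $L^1(\mathbb P)$,

$$\frac{h^d\,\mathrm{Err}_B}{\sigma^2}\to\int_B\Psi(a(x),\tau)\,dx,\qquad h^d\,\mathrm{df}_B\to\frac1\kappa\int_B\Psi(a(x),\tau)\,dx. \tag{A.15}$$

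**Step 3: Assumption A implies (S).** Let $b_n=N^m\Delta\theta_0$ and $\mu=Af_0$. In case (ii), $b_n\to Af_0$ in $L^1$, which is enough.

In case (i), the integral formula for finite differences gives

$$b_{n,j}(x)=n\int\varphi_{x,j}\,d\mu_j$$

on every row that is present. Here $\varphi_{x,j}$ is a B-spline of degree $m$ in coordinate $j$, times the indicator of the pixel in the other coordinates. These functions are nonnegative, have integral $1/n$, and are supported within $O(1/N)$ of $x$ in the unit cube. Their sum over $x$ is at most one, and equals one outside a boundary layer of width $O(1/N)$.

It follows that $b_{n,j}-c$ converges weakly to $\mu_j-c\,dx$, and that

$$\limsup_n\|b_{n,j}-c\|_1\le|\mu_j-c\,dx|\big((0,1)^d\big).$$

Every weak limit point of the measures $|b_{n,j}-c|\,dx$ dominates $|\mu_j-c\,dx|$ and has no greater mass. So it equals $|\mu_j-c\,dx|$, and (S) holds.

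**Step 4: conclusion.** Suppose $\lambda_n/\lambda_n^*\to\tau\in(0,\infty)$. Choose $\varepsilon$ so that $\lambda_n\varepsilon^{m-d/2}/\sigma=\tau$ exactly. Then $h/h_n\to1$, and the field in (A.1) is $(1+o(1))N^m\Delta\theta_0$. Theorem 2 follows from (A.13), (A.15) and $\sigma^2/n=h_n^{2m+d}$.

For Theorem 1, pass to a subsequence along which $\lambda_n/\lambda_n^*$ converges. If the limit is positive, apply Theorem 2 and $\Psi>0$.

If the limit is zero, choose $\varepsilon$ so that $\tau=1$ in (A.1). Then $\varepsilon\to0$ because $\lambda_n\to\infty$, and $h=o(h_n)$. The field in (A.1) is $(h/h_n)^{m+d/2}N^m\Delta\theta_0$, which tends to zero in $L^1$. So (A.15) holds with $a\equiv0$, and the ratio again tends to $\kappa$ because $\Psi(0,1)>0$. $\square$

## A.7 Proof of Lemma 2

(a) For scalar $\tau$, write $T_*(a,\tau)=\tau q(\tau)$, and suppress $a$. Evaluate $e_{a,\tau}$ along a minimizing sequence for $\tau'$. By (A.11),

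$$-\alpha\Psi(\tau)+\tau q(\tau)\le-\alpha\Psi(\tau')+\tau q(\tau').$$

For $\tau<\tau'$, adding the same inequality with the roles exchanged gives $q(\tau')\le q(\tau)$. The display then gives $\Psi(\tau')\le\Psi(\tau)$.

(b) The components of $T$ are nonnegative, so $e_{a,\tau}$ and $\Phi$ are nondecreasing in each $\tau_j$. Let $\Phi(a,\infty)=\sup_\tau\Phi(a,\tau)\le0$. For $\tau'\ge\tau$ coordinatewise, apply Lemma 1(a) at $\tau$ to a minimizing sequence for $\tau'$. This gives

$$\operatorname{dist}^2(P_{a,\tau'},P_{a,\tau})\le2\big(\Phi(a,\infty)-\Phi(a,\tau)\big). \tag{A.16}$$

Hence the laws converge, and (A.16) also holds for $\tau'=\infty$.

(c) We first check nondegeneracy, for either penalty. Since $e_{a,\tau/2}=e_{a,\tau}-T/2$, we have

$$T_*(a,\tau)\le2\big(\Phi(a,\tau)-\Phi(a,\tau/2)\big)\to0.$$

By (A.11), $\Psi(a,\infty)=-\Phi(a,\infty)/\alpha$. If no $a_j$ is zero, choose a nonzero $g\in C_c^\infty(Q)$ with $|(Ag)_j|\le|a_j|$ for all $j$. The trial $g\,1\{W(g)>\int g^2\}$ has $T=0$ and a negative energy that does not depend on $\tau$. Thus $\Psi(a,\infty)>0$.

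For KTF, take $t_1,\ldots,t_d>0$ and $\beta=(\prod_jt_j)^{-1/2}$. Send a trial $v$ to $v'(z)=\beta v(z_1/t_1,\ldots,z_d/t_d)$, transporting the noise as in A.5. Then $e_{a',\tau'}(v')=\beta^2e_{a,\tau}(v)$, where

$$a_j'=\beta t_j^{-m}a_j,\qquad\tau_j'=\beta t_j^m\tau_j .$$

This map is a bijection on trials. So $P_{a',\infty}$ is $P_{a,\infty}$ scaled by $\beta$.

Starting from $a=s\in\{\pm1\}^d$, we can reach any $a'$ with signs $s$, and then $\beta^{2m+d}=\prod_j|a_j'|$. This proves the formula, with $U_s$ having law $P_{s,\infty}$.

If $a_1=0$, say, take any $\beta>0$. Set $t_j=\beta^{1/m}$ for $j\geq2$, and choose $t_1$ so that $\prod_jt_j=\beta^{-2}$. Then $a'=a$. Thus $P_{a,\infty}$ is invariant under every rescaling, and is the point mass at zero.

When $m$ is odd, reflecting coordinate $j$ changes only the sign of $a_j$. So the law of $U_s$ does not depend on $s$.

(d) Use the same rescaling with all $t_j$ equal, for which $a'=\beta^{(2m+d)/d}a$. Combine it with the symmetry $(a,v,W)\mapsto(-a,-v,-W)$. $\square$

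## A.8 Proof of Theorem 3

Here $a=Af_0$ is Lipschitz on the unit cube, and $b_n=N^m\Delta\theta_0$ satisfies $\|b_n-a\|_1=O(1/N)$. All weights $\tau\ge1$ are scalars. Constants may depend on $f_0$ and $\sigma$, but not on $\tau$.

**Step 1: near-optimal trials of controlled size.** We claim that for each $\delta\in(0,1)$ there is a $C_\delta$ with the following property. For every $\tau\ge1$ and every value $a_0$ of $a$, there is a trial on a cube of side $C_\delta\tau^2$ such that

$$e_{a_0,\tau}(v)\le\Phi(a_0,\tau)+\delta,$$

and $S(v)$ is bounded by a constant depending only on $\delta$.

Start with any $\delta/2$-optimal trial $v_0$. Let $u=\mathsf PV$, where $V$ is its patchwork on an auxiliary sequence of grids. Since $e_{a_0,1}(v_0)\le e_{a_0,\tau}(v_0)\le1$, (A.5) and (A.7) show that $u$ is eventually $K$-bounded, with $K$ independent of $\tau$ and $a_0$.

For small $\rho>0$, put $M=\tau^2/\rho^3$. Choose the auxiliary grids so that cubes of side $M$ tile $\Omega$. Let $\chi$ vanish within distance 3 of their faces and equal one beyond distance $\tau/\rho$. We can arrange that

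$$\eta\le C\rho/\tau,\qquad\|1-\chi\|_1\le C\rho^2/\tau.$$

Inserting the weight $\chi$ in the penalty term of $E_n(u;a_0,\tau)$ raises it by at most $|a_0|_\tau\|1-\chi\|_1\le C\rho^2$. Lemma A.4 therefore yields $V'$ with $S(V')\le C\rho^{-m-1}$ and

$$\mathbb E\,\mathcal E(V';a_0,\tau)\le\Phi(a_0,\tau)+\delta/2+C\rho+\omega_K(C\rho)+o(1).$$

Choose $\rho$ small in terms of $\delta$, and then go far enough along the auxiliary sequence. Restricting $V'$ and the noise to a uniformly chosen cube gives the required trial.

**Step 2: upper bound on the energy.** Return to the actual grid, with $h=h_n$ and $\tau_n=\lambda_n/\lambda_n^*$. Then $\tau_n^3h\to0$. Also $\varepsilon\asymp h^{2m/d}=o(h)$.

Tile $\Omega$, apart from a boundary layer of vanishing relative volume, by cubes of side $C_\delta\tau_n^2$. On each cube, place an independent trial from Step 1 for the value of $a$ at its center. The field $a$ varies by $O(h\tau_n^2)$ on a cube.

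Now use (A.3), Lemma A.3, and the Lipschitz property of $\Phi$. For fixed $\delta$, the errors they introduce are $O(\tau_n^3h+\tau_n/N+\tau_n\varepsilon)=o(1)$. Since $\Phi(\cdot,1)\le\Phi(\cdot,\tau_n)\le\Phi(\cdot,\infty)\le0$ and $\delta$ is arbitrary,

$$\limsup_n\mathbb EE_n(\hat u;b_n,\tau_n)\le\int\Phi(a(x),\infty)\,dx. \tag{A.17}$$

**Step 3: comparison with a fixed weight.** Let $J(u)=\langle|b_n+A_nu|-|b_n|\rangle$. Working on the unit cube, set $\operatorname{sign}(a_j)$ to zero within distance $3\sqrt h$ of the boundary, and mollify it at scale $\sqrt h$. Call the result $F_j$.

Then $|F_j|\le1$. Since $a$ is Lipschitz, $\langle|b_n|-F\cdot b_n\rangle\le C\sqrt h$. Summation by parts gives $|\langle F\cdot A_nu\rangle|\le Ch^{m/2}\|u\|_2$. Therefore

$$J(u)\ge-C\sqrt h\,(1+\|u\|_2)\qquad\text{for all }u.$$

Consequently, for $1\le\tau\le\tau'\le\tau_n$,

$$E_n(u;b_n,\tau)\le E_n(u;b_n,\tau')+C\tau_n\sqrt h\,(1+\|u\|_2), \tag{A.18}$$

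where $\tau_n\sqrt h\to0$.

Let $\hat u_\tau$ be the minimizer at a fixed weight $\tau$. Minimum energies are nonpositive. So (A.18), together with (A.5) at weight one, shows that $\hat u$ and $\hat u_\tau$ are eventually $K$-bounded, with $K$ independent of $\tau$. By (A.2), (A.17), (A.18) and Lemma A.5,

$$\limsup_n\mathbb E\|\hat u-\hat u_\tau\|_2^2\le2\int\big(\Phi(a(x),\infty)-\Phi(a(x),\tau)\big)\,dx.$$

The right side tends to zero as $\tau\to\infty$, by dominated convergence.

We can now pass to the limit $\tau\to\infty$ in (A.12) and (A.13) for $\hat u_\tau$, using (A.16) for the laws and (A.6) for the noise term. Both statements therefore hold for $\hat u$ with $\tau=\infty$. Step 2 of A.6 applies unchanged and gives (6). Finally, Lemma 2 gives (8). $\square$
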